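\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\oP}{\overline{P}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\textbf{\Large The Continuous Bomber Problem: Survival Probability to Within a Constant Factor, and Fragility of the Monotonicity Conjecture}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} In the Bomber Problem a stock $x$ of ammunition must be rationed among enemies who arrive as a Poisson process during a flight of length $t$. For continuous time and ammunition and the usual exponential survival function, we determine the optimal survival probability to within an absolute constant factor, for all $x$, $t$ and all parameter values. An explicit monotone rule attains this order. The formula contains a power whose exponent varies continuously with $x/t$, and along rays it becomes an asymptotic equality with a limiting constant. These results extend to a class of regular log-concave survival functions. When every counterattack is fatal, knowing the number of enemies in advance is worth at most a factor of order $t^{1/4}(\log t)^{-1/8}$, and this order is attained. Finally, the conjecture that the optimal expenditure increases with $x$ is false for some smooth, strictly concave survival functions that agree with the exponential one on an arbitrarily long initial interval. We do not settle the conjecture for the exponential function itself.}

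\section{INTRODUCTION}

In the Bomber Problem of \citet{Klinger68}, an aircraft with ammunition $x$ has time $t$ left to fly, and meets enemies at the points of a Poisson process of rate 1. If it fires $y$ at an enemy, it survives that encounter with probability $a(y)$. The canonical survival function is
\begin{equation}\label{canon}
a(y)=1-(1-u)e^{-y},\qquad 0\le u<1,
\end{equation}
where $u$ is the chance of surviving a counterattack. We take $x$ and $t$ to be continuous. If $P(x,t)$ is the best achievable probability of surviving the flight, then $\oP=e^tP$ solves
\begin{equation}\label{DP}
\oP(x,t)=1+\int_0^t\max_{0\le y\le x}a(y)\oP(x-y,s)\,ds,
\end{equation}
and the optimal expenditure $K(x,t)$ is the smallest maximizer of $a(y)\oP(x-y,t)$.

Quantitative information about the solution is scarce. \citet{Bartroff11} found $P$ and $K$ for (\ref{canon}) in the spend-it-all region, where $K=x$, and up to twice its boundary. \citet{BGS10} found logarithmic asymptotics as $t\to0$. Both results concern flights on which only a few salvos matter. Most other work addresses three properties: [A] $K$ decreases in $t$; [B] $K$ increases in $x$; [C] $x-K$ increases in $x$. (Monotonicity is meant in the weak sense.) For uniformly continuous, strictly log-concave $a$, \citet[Theorems 1.1 and 1.2, and Section 3]{BGRS10} proved [A] and [C], and showed that $P$ is continuous and totally positive of order 2. The last property says that $P(x,t')/P(x,t)$ increases in $x$ when $t<t'$. They left [B] as a conjecture. \citet{Weber13} and \citet{Kami17} gave counterexamples to [B] in discrete versions of the problem.

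Here we describe $P$ on the whole quadrant. Let $a:[0,\infty)\to[0,1]$ be continuous and increasing, and positive and $C^4$ on $(0,\infty)$. Put
$$\mu(y)=a'(y)/a(y),\qquad \rho(y)=a(y)e^{-y\mu(y)},\qquad q(y)=-y^2\mu'(y),\qquad D=y\,\frac{d}{dy}.$$
Call $a$ \emph{regular with constant} $M$ if, on $(0,\infty)$,
\begin{equation}\label{reg}
0<q\le M\quad\mbox{and}\quad |D\log q|+|D^2\log q|\le M(1+|\log q|).
\end{equation}
The functions (\ref{canon}) are regular with one constant for all $u$. Indeed, for them $\mu'=-\mu(1+\mu)$ and $\mu\le1/(e^y-1)$. Hence $y\mu\le1$ and $q\le y^2/(4\sinh^2(y/2))\le1$, so $y=O(1+|\log q|)$, while $D\log q=2-y-2y\mu$ and $D^2\log q=2q-y-2y\mu$.

Since $D\log\rho=q>0$, for $x,t>0$ there is exactly one $k>0$ with
\begin{equation}\label{k}
k\rho(k)=x/t.
\end{equation}
In terms of this $k$ define
\begin{equation}\label{defs}
n=\frac xk=t\rho(k),\qquad \Phi=x\mu(k)+t\rho(k),\qquad \gamma=\frac{q(k)}{2(1+q(k))}.
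\end{equation}
Informally, a Bomber that survives has met about $n$ enemies and has fired about $k$ at each.

Theorem~\ref{thm:main} shows that, for regular $a$, $P$ is everywhere within a constant factor of $(1+n)^{-\gamma}e^{\Phi-t}$, and that firing $\min(x,k)$ achieves this order. Corollary~\ref{cor:prophet} identifies $(1+n)^\gamma$ as the price of not knowing how many enemies will come. Theorem~\ref{thm:ray} gives exact asymptotics when $x/t$ is bounded away from $0$ and $\infty$. The rule $\min(x,k)$ satisfies [A], [B] and [C], so insisting on [B] costs at most a constant factor. Theorem~\ref{thm:B} shows that the optimal rule itself can violate [B] after an arbitrarily small concave change in the tail of (\ref{canon}). Whether [B] holds for (\ref{canon}) is not decided in this paper.

Logarithmic losses from having to act sequentially are familiar in problems with additive rewards; see \citet{Lueker98}. Extracting such terms by comparing an optimality equation with explicit trial functions is a known technique, used for the selection of increasing subsequences by \citet{Bruss01} and \citet{Gnedin21}. The bound given by a Bomber who knows the number of enemies appears in \citet{BGS10}. The link between [B] and log-concavity of $P$, used in Theorem~\ref{thm:B}, is due to \citet{Simons90}, and the idea of attacking [B] by varying the survival function is that of \citet{Weber13}.

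\section{Results}

We write $\mu,\rho,q$ without arguments for their values at $k$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants. When $x=0$ or $t=0$, set $\gamma=0$ and $n=\Phi=a(0)t$.

Let $V(x,t)$ be the survival probability of the rule that fires $\kappa(x,t)=\min(x,k)$, with $k$ recomputed from (\ref{k}) at each encounter. Since $k$ increases with $x/t$, this rule satisfies [A] and [B]. It satisfies [C] because $x-\kappa=x(1-1/n)^+$ and $n=t\rho(k)$ increases with $x$.

\begin{theorem}\label{thm:main}
Let $a$ be regular with constant $M$. There are $c,C>0$, depending only on $M$, such that for all $x,t\ge0$
\begin{equation}\label{main}
c\,(1+n)^{-\gamma}e^{\Phi-t}\le V(x,t)\le P(x,t)\le C\,(1+n)^{-\gamma}e^{\Phi-t}.
\end{equation}
In particular, for (\ref{canon}) the constants do not depend on $u$.
\end{theorem}

\noindent\textit{Proof.} We construct a supersolution and a subsolution for large $n$ and apply a comparison principle. All constants in this proof depend only on $M$.

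By log-concavity,
\begin{equation}\label{beta}
a(y)=\rho\, e^{\mu y-\beta(y)},\quad\mbox{where}\quad\beta(y)=\log a(k)+\mu\cdot(y-k)-\log a(y)\ge0.
\end{equation}
Thus $j$ enemies are survived with probability at most $\rho^je^{\mu x}$, however $x$ is divided. Since $a$ is bounded, $\mu(\infty)=0$, so $0<y\mu(y)\le M$ by (\ref{reg}). With $\overline V=e^tV$ we obtain
\begin{equation}\label{crude}
1\le \overline V\le\oP\le e^{\Phi},\qquad \Phi\le(1+M)n.
\end{equation}
Differentiating (\ref{k}) and (\ref{defs}) gives
\begin{equation}\label{derivs}
x\partial_x\log k=\frac1{1+q},\quad x\partial_x\log n=2\gamma,\quad \Phi_x=\mu,\quad \Phi_t=\rho=\frac nt,\quad x^2\Phi_{xx}=-2\gamma n.
\end{equation}
Together with $a(0)\le\rho$, this shows that
\begin{equation}\label{conc}
\Phi(x',t)\le\Phi(x,t)-\mu\cdot(x-x')\quad\mbox{and}\quad n(x',t)\le n(x,t)\qquad(0\le x'\le x).
\end{equation}

\emph{Comparison.} Define
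$$\cT_+F(x,t)=\sup_{0\le y\le x}a(y)F(x-y,t),\qquad \cT_-F(x,t)=a(\kappa)F(x-\kappa,t),$$
so that $\oP_t=\cT_+\oP$ and, for almost every $t$, $\overline V_t=\cT_-\overline V$. Let $\cT$ be either operator, let $n_0>0$ and $t_1\ge0$, and put $\Gamma=\{x=0\}\cup\{n\le n_0\}$. Let $F,G$ be locally bounded, and locally absolutely continuous in $t>0$. Suppose that for $t\ge t_1$ we have $F\le G$ on $\Gamma$ and at $t=t_1$, while $F_t\le\cT F$ and $G_t\ge\cT G$ off $\Gamma$. Then $F\le G$ for all $t\ge t_1$.

To see this, let $d(t)$ be the supremum of $(F-G)^+$ over $[0,X]\times[t_1,t]$. For fixed $x>0$ the function $n=x/k$ increases in $t$, so the times at which $(x,t)\notin\Gamma$ form a half-line. On it $(F-G)_t\le d(t)$, because $0\le a\le1$. Hence $d(t)\le\int_{t_1}^td(s)\,ds$, and $d=0$ by Gronwall's inequality.

\emph{Trial functions.} Put
$$W_\pm=\Phi+w_\pm,\qquad w_\pm=-\gamma\log(1+n)\mp(1+n)^{-1/2}.$$
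We claim that, for $x>0$ and all sufficiently large $n$,
\begin{equation}\label{resid}
\log\frac{\cT_\pm e^{W_\pm}}{\partial_te^{W_\pm}}=\mp\frac12(1+n)^{-3/2}+O(n^{-8/5}).
\end{equation}
Fix $(x,t)$, drop the subscript $\pm$, and write $L=\log n$ and $m=n^{1/5}$. Since $\gamma$ and $n$ are homogeneous in $(x,t)$ of degrees 0 and 1,
\begin{equation}\label{euler}
xw_x+tw_t=-\frac{\gamma n}{1+n}\pm\frac{n}{2(1+n)^{3/2}}.
\end{equation}
For $0\le s\le n$ let $S(s)=W(x-ks,t)-W(x,t)+\mu ks$. By (\ref{beta}) and (\ref{derivs}),
\begin{equation}\label{ratio}
\log\frac{a(ks)e^{W(x-ks,t)}}{\partial_te^{W(x,t)}}=S(s)-\beta(ks)-\log(1+tw_t/n).
\end{equation}
We will show that $xw_x=O(m)$ and
\begin{align}
S(1)&=-(\gamma+xw_x)/n+O(m^2/n^2)&&\mbox{for both signs},\label{S1}\\
S(s)-\beta(ks)&\le S(1)+O(m^2/n^2)&&\mbox{for $w=w_+$ and $0\le s\le n$}.\label{Ss}
\end{align}
Then $tw_t=O(m)$ by (\ref{euler}), so the last logarithm in (\ref{ratio}) is defined and equals $tw_t/n+O(m^2/n^2)$. Since $\beta(k)=0$ and $\kappa=k$, the left side of (\ref{resid}) is therefore $-(\gamma+xw_x+tw_t)/n+O(n^{-8/5})$, and (\ref{euler}) gives the claim.

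We shall use two observations. First, by (\ref{conc}) and $\gamma\ge0$,
\begin{equation}\label{far}
S(s)\le w_+(x-ks,t)-w_+(x,t)\le\gamma\log(1+n)\qquad\mbox{for $w=w_+$ and all $s$}.
\end{equation}
Second, by (\ref{reg}), the logarithm of $Z(y)=1+|\log q(y)|$ is an $M$-Lipschitz function of $\log y$.

Suppose first that $q<n^{-5}$. As the stock ranges over $[x-k,x]$, the logarithm of the corresponding root $k'$ of (\ref{k}) changes by at most $2/n$. So for large $n$ we have $q(k')\le n^{-9/2}$ and $q(k')Z(k')=O(n^{-4})$. Consequently $\gamma$, $xw_x$ and $k^2\Phi_{xx}$ are $O(n^{-3})$ on this interval, and so is $S(1)$. This proves (\ref{S1}), and (\ref{Ss}) follows from (\ref{far}) and $\beta\ge0$.

Now suppose that $q\ge n^{-5}$. For $|\log(y/k)|\le2/L$ we have $Z(y)=O(L)$. Thus $D\log q(y)$ and $D^2\log q(y)$ are $O(L)$ there, and $q(y)\asymp q$. By (\ref{derivs}), this range contains the roots of (\ref{k}) for all stocks $x'\in[x(1-1/L),x]$. At these stocks $x'w_x$ and $x'^2w_{xx}$ are $O(qL^3)$. For large $n$, therefore,
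\begin{equation}\label{hyp}
\begin{aligned}
|x'w_x(x',t)|+|x'^2w_{xx}(x',t)|&\le qm&&\mbox{for }x(1-1/L)\le x'\le x,\\
w_+(x',t)-w_+(x,t)&\le qm&&\mbox{for }0\le x'\le x.
\end{aligned}
\end{equation}
The rest of this case uses no property of $w$ other than (\ref{hyp}).

We have $S(0)=0$ and $S'(0)=-xw_x/n$. For $0\le s\le1$,
$$S''(s)=k^2(\Phi_{xx}+w_{xx})(x-ks,t)=-2\gamma/n+O(qm/n^2),$$
because over $[x-k,x]$ the stock and $n$ change by a factor $1+O(1/n)$, and $\gamma$ changes by $O(qL/n)$. This gives (\ref{S1}), as well as $|S'|\le Cqm/n$ on $[0,1]$. For $1\le s\le n/L$, concavity of $\Phi$ and (\ref{hyp}) give $S'(s)\le Cqm/n$. Hence
$$S(s)-S(1)\le Cqm|s-1|/n\qquad(0\le s\le n/L).$$
The function $s\mapsto\beta(ks)$ is convex and vanishes with its derivative at $s=1$. Its second derivative $q(ks)/s^2$ is at least a constant times $q$ when $|s-1|\le1/L$. Hence
$$\beta(ks)\ge cq\min\{(s-1)^2,\ |s-1|/L\}\qquad(s\ge0).$$
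Since $m/n=o(1/L)$, the last two displays give (\ref{Ss}) for $s\le n/L$. For $s>n/L$ we have $S(s)\le qm$ and $\beta(ks)\ge cqn/(2L^2)$, whereas $S(1)\ge-Cqm/n$. So (\ref{Ss}) holds there too, and (\ref{resid}) is proved.

\emph{Conclusion.} By (\ref{resid}) we can choose $n_0$ so that
\begin{equation}\label{subsuper}
\partial_te^{W_+}\ge\cT_+e^{W_+}\quad\mbox{and}\quad\partial_te^{W_-}\le\cT_-e^{W_-}\qquad\mbox{off }\Gamma.
\end{equation}
These inequalities are unaffected by adding constants to $W_\pm$. By (\ref{crude}), and since $\oP=\overline V=e^\Phi$ at $x=0$, there is a constant $C_1$ with $e^{W_--C_1}\le\overline V$ and $\oP\le e^{W_++C_1}$ on $\Gamma$. Comparison with $t_1=0$ extends both inequalities to the quadrant, which gives (\ref{main}).\qed

\bigskip

For example, take $u=0$ in (\ref{canon}), fix $x>0$ and let $t\to\infty$. Then $k\asymp t^{-1/2}$, $\rho=(k/e)(1+O(k^2))$, $k\mu=1+O(k)$ and $\gamma=1/4+O(k^2)$. So, with constants depending on $x$,
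$$P(x,t)\asymp t^{-1/8}\exp\bigl(-t+2\sqrt{xt/e}\bigr).$$

A Bomber who is told the number of enemies in advance should, by log-concavity, divide its stock equally. It then survives with probability
$$P^*(x,t)=e^{-t}\Bigl(1+\sum_{j\ge1}\frac{t^ja(x/j)^j}{j!}\Bigr).$$
Theorem~\ref{thm:main} determines the value of this information.

\begin{corollary}\label{cor:prophet}
If $a$ is regular with constant $M$, then $P^*/P\asymp(1+n)^\gamma$ for all $x,t>0$, with constants depending only on $M$. For (\ref{canon}) and $t\ge3$, with constants depending only on $u$,
$$\sup_{x>0}\frac{P^*(x,t)}{P(x,t)}\asymp\begin{cases}t^{1/4}(\log t)^{-1/8},&u=0,\\ t^{1/(3+\cosh2\omega)},&0<u<1,\end{cases}$$
where $\omega>0$ solves $2(\omega-\tanh\omega)=-\log(1-u)$.
\end{corollary}

\noindent\textit{Proof.} For the first claim it suffices to show that $P^*\asymp e^{\Phi-t}$. The upper bound follows from (\ref{beta}). For $n<16$ the lower bound follows from $P^*\ge e^{-t}$ and (\ref{crude}). For $n\ge16$, let $J$ be Poisson with mean $n$. By (\ref{beta}),
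$$P^*\ge e^{\Phi-t}\,E\bigl[e^{-J\beta(x/J)};\ |J-n|\le2\sqrt n\,\bigr].$$
The event has probability at least $3/4$. On it $J\beta(x/J)\le16M$, since $\beta(ks)\le2M(s-1)^2$ for $s\ge1/2$.

For (\ref{canon}) we have $q=k^2/(4\sinh^2\omega)$, where now $2\omega=k-\log(1-u)$, and $k$ ranges over $(0,\infty)$ as $x$ does. If $u>0$, then $q$ is largest when $k=2\tanh\omega$. There $q=\cosh^{-2}\omega$ and $\gamma=1/(3+\cosh2\omega)$. Since $ut\le n\le t$, this proves the second case.

If $u=0$, put $h=\min(k,1)$, so that $n\asymp th$ and $1/4-\gamma\asymp h^2$. For $h\le t^{-1/2}$ we have $(1+n)^\gamma=O(t^{1/8})$. Otherwise
$$(1+n)^\gamma\asymp(th)^{1/4}e^{-(1/4-\gamma)\log(th)},\qquad (1/4-\gamma)\log(th)\asymp h^2\log t.$$
This is $O(t^{1/4}(\log t)^{-1/8})$, and it has that order when $h=(\log t)^{-1/2}$.\qed

\bigskip

We next show that along rays the bounded factor in (\ref{main}) converges. Note that $k$ and $\gamma$ depend only on $\xi=x/t$.

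\begin{theorem}\label{thm:ray}
Let $a$ be regular and put $I(\xi)=1-\rho(k)-\xi\mu(k)$. There is a positive continuous function $C_a$ such that, as $t\to\infty$, uniformly for $\xi$ in compact subsets of $(0,\infty)$,
\begin{align}
P(\xi t,t)&=C_a(\xi)\,t^{-\gamma}e^{-tI(\xi)}\bigl(1+O(t^{-1/7})\bigr),\label{Pray}\\
K(\xi t,t)&=k+O(t^{-1}\log t).\label{Kray}
\end{align}
\end{theorem}

\noindent\textit{Proof.} We first estimate the $x$-derivative of $p=\log\oP$, and then localize the comparison argument. Throughout, $x/t$ lies in an arbitrary compact subset of $(0,\infty)$, constants may depend on this set and on $a$, and $t$ is large.

Let $J$ be the number of enemies. Let $y_1,\dots,y_J$ be the amounts that the optimal rule from $(x,t)$ fires if it survives, and let $\ell=x-\sum y_i$. Write $\widetilde E$ for expectation conditional on survival, which weights the arrival times by $\prod a(y_i)/P(x,t)$. Stretching time by $\tau$ and multiplying every expenditure by $\sigma$ gives a rule for the state $(\sigma x,\tau t)$. Therefore
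$$\oP(\sigma x,\tau t)\ge\oP(x,t)\,\widetilde E\Bigl[\tau^J\prod a(\sigma y_i)/a(y_i)\Bigr].$$
Take $\sigma=1$, apply Jensen's inequality, and let $\tau\to1$ from both sides. This shows that
$$N:=\widetilde EJ=tr,\qquad\mbox{where}\quad r=p_t=\max_y a(y)e^{p(x-y,t)-p(x,t)}\le1.$$
Now take $\tau=1$, and use $\log(a(\sigma y)/a(y))\ge(\sigma-1)y\mu(y)-2M(\sigma-1)^2$ for $\sigma\ge1/2$, reading $y\mu(y)$ as 0 at $y=0$. We get
\begin{equation}\label{semi}
p(x+h,t)\ge p(x,t)+\lambda h-Ch^2/t\qquad(h\ge-x/2),
\end{equation}
where $\lambda=\lambda(x)=x^{-1}\widetilde E\sum y_i\mu(y_i)\in[0,Mt/x]$. Thus $p(\cdot,t)$ is locally Lipschitz, and $p_x=\lambda$ wherever $p_x$ exists.

By (\ref{beta}), $\widetilde E\exp(\mu\ell+\sum\beta(y_i))\le e^{\Phi-p}$. Jensen's inequality and Theorem~\ref{thm:main} give
$$\widetilde E\Bigl[\mu\ell+\sum\beta(y_i)\Bigr]\le\Phi-p=O(\log t).$$
The bounded function $y\mu(y)$ differs from its tangent at $k$, namely $k\mu+(\mu-q/k)(y-k)$, by $O(\min\{(y-k)^2,|y-k|\})=O(\beta(y))$. Summing over the $y_i$ and using $\sum(y_i-k)=x-\ell-Jk$, we find
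\begin{equation}\label{lamN}
x(\lambda-\mu)=q(N-n)+O(\log t).
\end{equation}
Choosing $y=k$ in the formula for $r$ and using (\ref{semi}) gives $r\ge\rho\, e^{-k(\lambda-\mu)-C/t}$. Hence $r$ is bounded away from 0, and $N-n\ge-x(\lambda-\mu)-C$. With (\ref{lamN}) this yields $x(\lambda-\mu)\ge-C\log t$.

For the opposite bound let $K=K(x,t)$ and $z=x-K$. Since $r\le e^{p(z,t)-p(x,t)}$, it follows from (\ref{main}), (\ref{crude}) and (\ref{conc}) that $K=O(\log t)$. Then $\gamma\log(1+n)$ differs by $o(1)$ between $z$ and $x$, and applying (\ref{main}) at both points improves this to $K=O(1)$. Maximality at $K$, together with (\ref{semi}) at $z$, gives
\begin{equation}\label{foc}
\mu(K+)\le\lambda(z),\quad\mbox{with equality if $K>0$}.
\end{equation}

Suppose that $p_x$ exists at $x$ and that $\lambda>\mu$. If $K=0$, then $r=a(0)\le\rho$. If $K>0$, we use total positivity, which makes $r$ increasing in $x$. For small $h>0$ it gives
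$$a(K-h)e^{p(z,t)-p(x-h,t)}\le r(x-h,t)\le r(x,t)=a(K)e^{p(z,t)-p(x,t)},$$
and so $\lambda\le\mu(K)$. Then $\lambda(z)>\mu$ by (\ref{foc}), and (\ref{semi}) at $z$ gives $r\le a(K)e^{-\mu K+C/t}\le\rho e^{C/t}$. In either case $N-n\le C$, so $x(\lambda-\mu)\le C\log t$ by (\ref{lamN}). We have shown that
\begin{equation}\label{lip}
\lambda=\mu+O(t^{-1}\log t)
\end{equation}
for almost every $x$. By (\ref{semi}), every $\lambda(x)$ lies between the lower and upper essential limits of $p_x$ at $x$, so (\ref{lip}) holds for all $x$. Apply it at $z$. Since $\mu(0+)>\mu(k)$, (\ref{foc}) shows that $K>0$ and $\mu(K)=\mu(k)+O(t^{-1}\log t)$. This proves (\ref{Kray}).

Now let $\eta=p-\Phi+\gamma\log(1+n)$. By Theorem~\ref{thm:main}, $\eta$ is bounded on the whole quadrant. By (\ref{lip}), $x\eta_x=O(\log t)$ almost everywhere on compact ranges of $x/t$. Fix $\xi$ and a large $t_1$, and put
$$\eta_1=\eta(\xi t_1,t_1),\qquad \zeta=\log\frac{x}{\xi t},\qquad g=t_1^{1/6}\bigl(1-\{(1-\zeta^2)^+\}^3\bigr),$$
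with $g=t_1^{1/6}$ at $x=0$. The function $g$ is $C^2$ and at least $t_1^{1/6}\min(\zeta^2,1)$. For $\delta=Ct_1^{-1/6}\log^2t_1$ with $C$ large enough,
$$|\eta-\eta_1|\le g+\delta-(1+n)^{-1/2}\qquad\mbox{at $t=t_1$ and on $\Gamma\cap\{t\ge t_1\}$}.$$
Indeed, where $|\zeta|\ge1$, which includes $\Gamma\cap\{t\ge t_1\}$, this holds because $\eta$ is bounded. Where $|\zeta|<1$ and $t=t_1$, we have $|\eta-\eta_1|=O(|\zeta|\log t_1)$ and $n\asymp t_1$.

We check that (\ref{subsuper}) remains true for $t\ge t_1$ when $w_\pm$ is replaced by $w_\pm\pm g$. Since $g$ is homogeneous of degree 0, (\ref{euler}) is unchanged. If $x/t\notin[\xi/e,2e\xi]$, then $g(\cdot,t)$ equals its maximum throughout $[x/2,x]$, and (\ref{subsuper}) carries over directly. Otherwise $q$ is bounded below and $n\asymp t\ge t_1$. The contribution of $g$ to (\ref{hyp}) is then $O(t_1^{1/6})=o(qm)$, so (\ref{hyp}) and (\ref{resid}) still hold.

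Comparison for $\cT_+\ge\cT_-$ now gives $|\eta-\eta_1|\le g+\delta$ for all $t\ge t_1$. On the ray $x=\xi t$ we have $g=0$, so
$$|\eta(\xi t,t)-\eta(\xi t_1,t_1)|\le\delta=O(t_1^{-1/7})\qquad(t\ge t_1).$$
Thus $\eta(\xi t,t)$ converges at this rate, locally uniformly, to a continuous limit $\eta_\infty(\xi)$. Since $\Phi-t=-tI(\xi)$ and $n=t\rho$, (\ref{Pray}) holds with $C_a=e^{\eta_\infty}\rho^{-\gamma}$.\qed

\bigskip

By Theorem~\ref{thm:main}, a rule satisfying [B] is always within a constant factor of optimal when $a$ is regular. The optimal rule itself need not satisfy [B].

\begin{theorem}\label{thm:B}
Let $0\le u<1$, $Y\ge5$ and $T=\frac54e^{-Y}$. There is a regular, infinitely differentiable, strictly concave survival function $a$, equal to (\ref{canon}) on $[0,Y]$, for which $K(\cdot,T)$ is not increasing. Both $a$ and $a'$ are everywhere within $e^{-Y}$ of their counterparts for (\ref{canon}).
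\end{theorem}

\noindent\textit{Proof.} We first show that log-concavity of $P$ fails for a nonsmooth survival function, and then smooth it. Let $v=1-u$ and $\varepsilon=ve^{-Y}$. Let $a_0$ equal (\ref{canon}) on $[0,Y]$, follow the tangent line $1-\varepsilon+\varepsilon(y-Y)$ on $[Y,Y+1]$, and equal 1 afterwards. Write $F$ for the solution of (\ref{DP}) with $a_0$, and put $H(x,s)=\max_ya_0(y)F(x-y,s)$. Below, $0\le s\le T<0.01$.

A Bomber with stock $x$ can imitate one with stock $x+h$ until it runs out, falling short by at most $h$ in total. Since $a_0$ is $v$-Lipschitz, it loses at most $vh(1-e^{-s})$ in survival probability. So
\begin{equation}\label{Flip}
0\le F(x+h,s)-F(x,s)\le v(e^s-1)h.
\end{equation}
For $x\ge1/2$ and small $h$, an optimal division of $x+h$ either fires at least $1/4+h$ or keeps at least $1/4$. Removing $h$ from that part shows that $H(\cdot,s)$ has Lipschitz constant at most $ve^{T-1/4}$ on $[1/2,\infty)$. On that interval, therefore, $F(\cdot,s)$ has Lipschitz constant at most $\frac54\varepsilon e^{T-1/4}<\varepsilon$.

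Since $a_0'\ge\varepsilon$ on $[0,Y+1)$ and $F\ge1$, the product $a_0(y)F(x-y,s)$ increases in $y$ as long as $y\le Y+1$ and $x-y\ge1/2$. Firing more than $Y+1$ is useless. Consequently
\begin{align}
H(x,s)&=F(x-Y-1,s)&&\mbox{for }x\ge Y+3/2,\label{H1}\\
H(\theta,s)&=\max_{0\le z\le1/2}\,(a_0(\theta)-\varepsilon z)F(z,s)&&\mbox{for }Y+1/2\le\theta\le Y+1.\label{H2}
\end{align}
The right side of (\ref{H2}) is a maximum of affine functions of $\theta$. With $\theta_i=Y+1/2+i/4$, it follows that
$$\Delta(s):=H(\theta_0,s)-2H(\theta_1,s)+H(\theta_2,s)\ge0.$$

This inequality is strict while the spend-it-all boundary passes between $\theta_2$ and $\theta_1$. Precisely, $z=0$ is optimal in (\ref{H2}) if and only if
$$\phi(s):=\sup_{0<z\le1/2}\frac{F(z,s)-F(0,s)}{zF(z,s)}\le\frac{\varepsilon}{a_0(\theta)}.$$
We have $a_0(z)-a_0(0)\le H(z,s)-H(0,s)\le Cz$. The upper bound makes $\phi$ continuous, with $\phi(0)=0$. The lower bound gives $\phi(T)\ge vTe^{-T}>1.2\,\varepsilon$. So some $s_0\in(0,T)$ satisfies $\varepsilon<\phi(s_0)<\varepsilon/a_0(\theta_1)$. At that time $H(\theta_i,s_0)$ equals $a_0(\theta_i)F(0,s_0)$ for $i=0,1$ and exceeds it for $i=2$. Hence $\Delta(s_0)>0$.

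Iterating (\ref{H1}) gives, for every $j\ge0$,
$$F_i:=F(j(Y+1)+\theta_i,T)=\sum_{l=0}^j\frac{T^l}{l!}+\int_0^T\frac{(T-s)^j}{j!}H(\theta_i,s)\,ds.$$
The increments $d_1=F_1-F_0$ and $d_2=F_2-F_1$ thus lie in $[0,1/j!]$. Since $\Delta$ is continuous, nonnegative and positive at $s_0$, we have $d_2-d_1\ge c^{j+1}/j!$ for some $c>0$ independent of $j$. For a sufficiently large $j$, therefore,
\begin{equation}\label{notlc}
F_0F_2-F_1^2=F_1(d_2-d_1)-d_1d_2\ge\frac{c^{j+1}}{j!}-\frac1{(j!)^2}>0.
\end{equation}

Next approximate $a_0'$ in $L^1$ by a positive smooth function that has strictly negative derivative, has integral $v$, equals $ve^{-y}$ on $[0,Y]$, and is a decaying exponential for large $y$. Let $a$ be its primitive with $a(0)=u$. Then $a$ is strictly concave. It is regular: near $0$ and $\infty$ the computation made for (\ref{canon}) applies, and in between $q$ is smooth and positive. Beyond $Y$, both $a$ and (\ref{canon}) take values in $[1-\varepsilon,1]$ and have derivatives in $[0,\varepsilon]$, which gives the stated closeness.

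Replacing $a_0$ by $a$ changes the survival probability of any rule by at most $T\sup|a-a_0|$. If the approximation is close enough, (\ref{notlc}) persists, so the function $p=\log\oP(\cdot,T)$ belonging to $a$ is not concave.

Suppose that $K=K(\cdot,T)$ were increasing. By [C], so is $z(x)=x-K(x)$, and as their sum is $x$, both are continuous. The function $z$ is unbounded, because $a(K(x))\oP(z(x),T)\ge a(x/2)\oP(x/2,T)\to e^T$, whereas $\oP(z,T)<e^T$ for each $z$. Since $z(0)=0$, it takes every positive value. The bound (\ref{Flip}) holds for $a$ as well. It shows that $p$ is Lipschitz and, as $a'(0)=v>v(e^T-1)$, that $K(x)>0$ for $x>0$. The maximum is therefore interior whenever $z(x)>0$, and
$$p'(z(x))=\mu(K(x))$$
wherever the derivative exists. Since $\mu(\cdot)$ is decreasing, $p'$ is decreasing on a set of full measure. So $p$ is concave, a contradiction.\qed

\begin{thebibliography}{10}

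\bibitem[Bartroff(2011)]{Bartroff11}
Bartroff, J. (2011). A Proof of the Bomber Problem's Spend-It-All Conjecture. arXiv:1103.0309.

\bibitem[Bartroff et al.(2010a)]{BGRS10}
Bartroff, J., Goldstein, L., Rinott, Y., and Samuel-Cahn, E. (2010a). On Optimal Allocation of a Continuous Resource Using an Iterative Approach and Total Positivity. \emph{Advances in Applied Probability} 42: 795--815.

\bibitem[Bartroff et al.(2010b)]{BGS10}
Bartroff, J., Goldstein, L., and Samuel-Cahn, E. (2010b). The Spend-It-All Region and Small Time Results for the Continuous Bomber Problem. \emph{Sequential Analysis} 29: 275--291.

\bibitem[Bruss and Delbaen(2001)]{Bruss01}
Bruss, F. T. and Delbaen, F. (2001). Optimal Rules for the Sequential Selection of Monotone Subsequences of Maximum Expected Length. \emph{Stochastic Processes and Their Applications} 96: 313--342.

\bibitem[Gnedin and Seksenbayev(2021)]{Gnedin21}
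Gnedin, A. and Seksenbayev, A. (2021). Asymptotics and Renewal Approximation in the Online Selection of Increasing Subsequence. \emph{Bernoulli} 27: 1851--1878.

\bibitem[Kamihigashi(2017)]{Kami17}
Kamihigashi, T. (2017). 41 Counterexamples to Property (B) of the Discrete Time Bomber Problem. \emph{Annals of Operations Research} 248: 579--588.

\bibitem[Klinger and Brown(1968)]{Klinger68}
Klinger, A. and Brown, T. A. (1968). Allocating Unreliable Units to Random Demands. In \emph{Stochastic Optimization and Control}, H. F. Karreman, ed., pp. 173--209. New York: Wiley.

\bibitem[Lueker(1998)]{Lueker98}
Lueker, G. S. (1998). Average-Case Analysis of Off-Line and On-Line Knapsack Problems. \emph{Journal of Algorithms} 29: 277--305.

\bibitem[Simons and Yao(1990)]{Simons90}
Simons, G. and Yao, Y.-C. (1990). Some Results on the Bomber Problem. \emph{Advances in Applied Probability} 22: 412--432.

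\bibitem[Weber(2013)]{Weber13}
Weber, R. (2013). ABCs of the Bomber Problem and Its Relatives. \emph{Annals of Operations Research} 208: 187--208.

\end{thebibliography}

\end{document}
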